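# A Short Proof of the Step-wise Guarantee for Shielding Regular Safety Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A shield that checks a policy in a learned model needs its verdicts to transfer to the real environment. Theorem 6.5 of *Shielding Regular Safety Properties in Reinforcement Learning* asserts such a guarantee. We give a short proof of its step-wise form, using one coin-tossing inequality and one product formula, both proved here. The argument also lowers the required number of visits per state-action pair from order $H^2|\mathcal S|^2/\epsilon^2$ to order $H|\mathcal S|/\epsilon^2$, with the same logarithmic factor. The original wording needs two corrections, which we show to be necessary by a counterexample. The bound concerns the policy selected at each step rather than the switched system, and irrecoverable states must be excepted.

## 1 Introduction

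Shielding [2] protects a reinforcement learning (RL) agent by overriding its dangerous actions. When the dynamics are unknown, danger has to be judged in a learned model. The shield of [1] simulates a 'task policy' for $H$ steps, and hands control to a 'backup policy' if too many simulations violate a regular safety property. The main theorem of [1] says that, given enough data, the probability of a violation within $H$ steps stays below a threshold $p$ at every timestep.

That statement has two readings. The *step-wise* reading bounds the risk of the policy that the shield has just selected. This is the quantity bounded in the case analysis of [1, Appendix C.5]. The *closed-loop* reading bounds the risk of the system that goes on switching. It is the literal reading, and it is false, so we cannot prove it.

Our approach to the step-wise statement is to work with square roots of probabilities. The square root of an empirical frequency concentrates, and the square root of a path probability is a product. These two facts suffice. Our contributions are as follows:

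(1) We prove the step-wise guarantee from first principles, for the same shield, assumptions and number of rollouts as [1].

(2) The same proof saves a factor of order $H|\mathcal S|$ in visits. It covers adaptively collected data and a model that is updated at every step.

(3) We refute the closed-loop reading, even for a perfectly safe backup policy, and prove a closed-loop bound of the correct order when all irrecoverable states are accepting.

## 2 Related Work

**Shielding with Learned Models.** The proof in [1] follows the analysis of approximate model-based shielding [6]. It applies Hoeffding's inequality to each transition, deduces total variation (TV) bounds for the kernel and the induced chain, and propagates them by a simulation lemma [10]. It then bounds the rollout error and finishes with a recoverability invariant.

The closest later result we know is Theorem 2 of Goodall and Belardinelli [7], for a shield that checks the proposed action followed by the backup policy. It uses $\mathcal O(H^2|\mathcal S|\epsilon^{-2}\log(|\mathcal A||\mathcal S|/\delta))$ visits. Its argument also passes through TV accuracy $\epsilon/H$, a model checking proposition and an induction over timesteps.

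Our proof imports no concentration theorem and needs no induced chain or invariant. One product formula replaces the propagation of errors. Theorem 6.5(i) below also applies to the check made in [7], with a factor $H$ fewer visits, although we do not treat that paper's global guarantee.

**Square Roots of Probabilities.** The ingredients are classical, and we claim only their use for this theorem. Lemma 5.1 is a Chernoff bound [3] in a square-root form of the kind given by Okamoto [12], made uniform in the sample size by Ville's first-crossing argument [14]. Multiplying Hellinger affinities goes back to Kakutani [9]. More general sequential versions are used in RL by Foster et al. [4, Lemma A.13; 5, Lemma D.2]. Drawing all samples in advance is a standard device for bandits [11]. Rates for uniform policy evaluation that improve on the simulation lemma are studied in [15].

**Local and Global Safety.** Heck et al. [8] show that common shields based on local probabilistic tests fail to guarantee global safety. Our counterexample exhibits the same accumulation of risk under the assumptions of [1], within a single look-ahead window.

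## 3 Preliminaries

**Labelled MDPs and Regular Safety Properties.** Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition probabilities $\mathcal P$ and labelled states. A deterministic finite automaton reads the labels and accepts the bad prefixes of the safety property. A *product state* $x=\langle s,q\rangle$ pairs an MDP state with an automaton state, and is *accepting* if $q$ is.

Policies may be randomised and history-dependent. From $x=\langle s_0,q_0\rangle$, a policy $\pi$ gives the path $\omega=(a_0,s_1,\dots,a_{H-1},s_H)$ the probability

$$\mu^\pi_x(\omega)=\prod_{i=0}^{H-1}\pi(a_i\mid h_i)\,\mathcal P(s_{i+1}\mid s_i,a_i),$$

where $h_i$ is the history up to $s_i$. The path determines the run of the automaton. Let $E_x$ be the set of paths that meet an accepting state at one of the times $0,\dots,H$. The *risk* of $\pi$ at $x$ is

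$$R^\pi(x)=\Pr{}^{\pi}(x\models\Diamond^{\le H}\mathit{accept})=\mu^\pi_x(E_x).$$

**Hellinger Distance.** For distributions $\mu,\nu$ on a finite set, put $d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Then

$$\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}=1-\tfrac12 d(\mu,\nu)^2. \tag{1}$$

Since $\|\sqrt\mu+\sqrt\nu\|_2\le2$, Cauchy–Schwarz gives the familiar bound [13], for every event $E$,

$$|\mu(E)-\nu(E)|\le\tfrac12\sum_\omega\big|\sqrt{\mu(\omega)}-\sqrt{\nu(\omega)}\big|\big(\sqrt{\mu(\omega)}+\sqrt{\nu(\omega)}\big)\le d(\mu,\nu). \tag{2}$$

For $u,v\in[0,1]$, we write $d(u,v)$ for the distance between the Bernoulli distributions with these means.

## 4 Problem Setup

Fix integers $H,T\ge1$, a threshold $p\in[0,1]$ (called $p_1$ in [1]), and $\epsilon,\delta\in(0,1)$. At each time $t=0,\dots,T$, the shield selects a policy $\sigma_t$ and plays its first action. Problem 4.1 of [1] imposes the constraint

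$$\Pr(x_t\models\Diamond^{\le H}\mathit{accept})\le p\qquad\text{for all }t\in\{0,\dots,T\}.$$

**Definition 4.1** (The two readings). *The step-wise constraint at time $t$ is $R^{\sigma_t}(x_t)\le p$. The closed-loop constraint at time $t$ is that the actual run $x_t,\dots,x_{t+H}$ meets an accepting state with probability at most $p$.*

For a fixed memoryless policy the two agree, conditionally on $x_t$. For a shield they can differ, since $\sigma_{t+1}$ need not continue $\sigma_t$.

## 5 Model checking

Every estimate made by the shield is the frequency of heads in a sequence of coin tosses, so one inequality handles them all. All proofs are in Appendix A.

**Lemma 5.1.** *Let $\hat\theta_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli$(\theta)$ sequence. For $N\ge1$ and $c>0$,*

$$\mathbb P\big[\exists n\ge N:\ d(\hat\theta_n,\theta)>c\big]\le2e^{-Nc^2}.$$

**Model checking with a learned model.** Let $\widehat{\mathcal P}(s'\mid s,a)$ be the fraction of the visits to $(s,a)$ so far that led to $s'$. Define $\hat\mu^\pi_x$ and $\widehat R^\pi(x)$ by using $\widehat{\mathcal P}$ in place of $\mathcal P$. For $N$ visits and $m$ rollouts, put

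$$\alpha=\sqrt{\frac{H|\mathcal S|}{N}\log\frac{4|\mathcal A||\mathcal S|^2}{\delta}},\qquad \beta=\sqrt{\frac1m\log\frac{4(T+1)}{\delta}}.$$

**Proposition 5.2.** *With probability at least $1-\delta/2$, at all times at which every state-action pair has at least $N$ visits, $d(\mu^\pi_x,\hat\mu^\pi_x)\le\alpha$ for all policies $\pi$ and all product states $x$.*

## 6 Shielding the policy

We use the shield of [1, Algorithms 1 and 3, Appendix C.5]. At time $t$ it acts as follows.

1. Take as candidate $\pi_t$ the task policy, or the proposed action followed by the task policy. We allow any candidate determined by the past.
2. Sample $m$ fresh independent paths from $\hat\mu^{\pi_t}_{x_t}$, and let $\widetilde R_t$ be the fraction that lie in $E_{x_t}$.
3. If $\widetilde R_t\le p-\epsilon$, select $\sigma_t=\pi_t$. Otherwise select the backup policy, $\sigma_t=\pi_{\rm safe}$.
4. Play one action of $\sigma_t$, then update the model and the policies.

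Exact checking in the learned model is the case $\widetilde R_t=\widehat R^{\pi_t}(x_t)$, for which we set $\beta=0$.

**Safety Guarantees.** The next five items are numbered as in [1].

**Definition 6.1.** *A product state $x$ is non-critical if $R^\pi(x)=0$ for every $\pi$, and critical otherwise.*

**Definition 6.2.** *A critical state is irrecoverable if every policy started there eventually meets an accepting state with probability at least $p$. We call all other product states recoverable.*

**Assumption 6.3.** *All successors of non-critical states are recoverable. For some $H^*<H$, whenever the least probability of eventual acceptance from a state equals $p$, so does the least probability of acceptance within $H^*$ steps.*

**Assumption 6.4.** *The episode starts in a non-critical state, and the backup policy in use has $R^{\pi_{\rm safe}}(x)\le p$ at every recoverable $x$.*

**Theorem 6.5** (Step-wise safety). *Suppose that Assumption 6.4 holds, that every state-action pair has at least $N$ visits when the episode begins, and that $\alpha+\beta\le\epsilon$. Then, whatever the task policy, with probability at least $1-\delta$ the following hold for all $t=0,\dots,T$:*

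*(i) $|R^{\pi_t}(x_t)-\widetilde R_t|\le\epsilon$;*

*(ii) $R^{\sigma_t}(x_t)\le p$, unless the candidate is rejected at an irrecoverable state.*

*In particular, with the $m\ge2\epsilon^{-2}\log(4T/\delta)$ rollouts used in [1], or with exact checking, it suffices that*

$$N\ge\frac{64H|\mathcal S|}{\epsilon^2}\log\frac{4|\mathcal A||\mathcal S|^2}{\delta}.$$

The proof does not need Assumption 6.3. That assumption adds only that the exception in (ii) cannot occur directly after a non-critical state.

**Limits of the Guarantee.** Let $\tau$ be the first time at which the run is in an accepting state.

**Proposition 6.6.** *Let $H\ge3$, $T\ge2H$ and $0<r<p-2\epsilon$. There is an instance satisfying Assumptions 6.3 and 6.4, in which the backup policy never causes a violation, such that for all $N,m$ with $\alpha+\beta\le\epsilon$,*

$$\mathbb P[H<\tau\le2H]\ge1-(1-r)^{\lceil H/2\rceil}-\delta.$$

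Take $H=3$, $p=0.1$, $r=0.08$, $\epsilon=0.005$ and $\delta=0.01$. The lower bound is then $0.1436$. If the closed-loop constraint held at time $H$ with confidence $1-\delta$, the probability would be at most $p+\delta=0.11$. So that reading fails however much data is collected. In the example $x_H$ is deterministic, so conditioning on it makes no difference.

The example also shows that the exception in (ii) cannot be dropped. With probability greater than $\delta$, the run reaches a state where every policy has risk $1$.

The following closed-loop bound does hold.

**Corollary 6.7.** *In the setting of Theorem 6.5, suppose that every irrecoverable state is accepting. Then $\mathbb P[t<\tau\le t+H]\le Hp+\delta$ for $0\le t\le T-H$.*

The instance of Proposition 6.6 meets this hypothesis. Its lower bound is about $Hp/2$ when $Hp$ is small, $r$ is close to $p$ and $\delta\ll p$. The order $Hp$ is therefore correct.

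## 7 Conclusion

The step-wise guarantee of [1] follows from a coin-tossing inequality and a product formula, with far fewer visits than originally required. The closed-loop guarantee fails because a shield that replans can spend its risk allowance repeatedly. Obtaining it at threshold $p$ requires a different switching rule, such as one that tracks the risk already incurred [8].

## A Technical Proofs

Sections A.1–A.3 are the complete proof of Theorem 6.5.

### A.1 Proof of Lemma 5.1

The cases $\theta\in\{0,1\}$ are trivial. By exchanging $0$ and $1$, it suffices to bound the probability of an upward deviation by $e^{-Nc^2}$. If no $v>\theta$ has $d(v,\theta)>c$, there is nothing to prove. Otherwise, by continuity, there is a least $u\in(\theta,1)$ with $d(u,\theta)=c$, and every such $v$ exceeds $u$.

Call a binary word *high* if it has length $n\ge N$ and mean $v\ge u$. Let $B_\theta(w)$ be the probability that a Bernoulli$(\theta)$ sequence begins with $w$. For a high word $w$,

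$$\begin{aligned}
\frac1n\log\frac{B_u(w)}{B_\theta(w)}
&=v\log\frac u\theta+(1-v)\log\frac{1-u}{1-\theta}\\
&\ge u\log\frac u\theta+(1-u)\log\frac{1-u}{1-\theta}\\
&\ge2-2\sqrt{u\theta}-2\sqrt{(1-u)(1-\theta)}=c^2,
\end{aligned}$$

where the last inequality uses $\log z\ge2(1-z^{-1/2})$. Hence $B_\theta(w)\le e^{-Nc^2}B_u(w)$.

Sum this over the high words that have no high proper prefix. A sequence that deviates upwards begins with one of them. No sequence begins with two of them, so their $B_u$-probabilities sum to at most $1$. $\square$

### A.2 Proof of Proposition 5.2

For each $(s,a)$, draw in advance an independent i.i.d. sequence from $\mathcal P(\cdot\mid s,a)$, and let the $n$-th visit reveal its $n$-th term. This leaves the law of the interaction unchanged, however actions are chosen.

Apply Lemma 5.1, with $c^2=\alpha^2/(H|\mathcal S|)$, to the indicators of each $s'$ in each sequence. The total failure probability is at most $2|\mathcal A||\mathcal S|^2e^{-Nc^2}=\delta/2$. Outside the failure event, once all pairs have $N$ visits, every entry satisfies $\big(\sqrt{\mathcal P}-\sqrt{\widehat{\mathcal P}}\big)^2\le c^2$. Summing over $s'$ and using (1),

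$$\sum_{s'}\sqrt{\mathcal P(s'\mid s,a)\,\widehat{\mathcal P}(s'\mid s,a)}\ge1-\frac{\alpha^2}{2H}\qquad\text{for all }(s,a).$$

We may assume $\alpha^2\le2$, since $d^2\le2$ always. For any $\pi$ and $x$, summing out $s_H,a_{H-1},\dots,s_1,a_0$ in this order gives

$$\begin{aligned}
\sum_\omega\sqrt{\mu^\pi_x(\omega)\hat\mu^\pi_x(\omega)}
&=\sum_\omega\prod_{i=0}^{H-1}\pi(a_i\mid h_i)\sqrt{\mathcal P(s_{i+1}\mid s_i,a_i)\,\widehat{\mathcal P}(s_{i+1}\mid s_i,a_i)}\\
&\ge\Big(1-\frac{\alpha^2}{2H}\Big)^H\ge1-\frac{\alpha^2}{2}.
\end{aligned}$$

By (1), this says $d(\mu^\pi_x,\hat\mu^\pi_x)\le\alpha$. $\square$

### A.3 Proof of Theorem 6.5

Given everything before the rollouts at time $t$, the estimate $\widetilde R_t$ is the mean of $m$ independent Bernoulli variables of mean $\widehat R^{\pi_t}(x_t)$. By Lemma 5.1, $d(\widetilde R_t,\widehat R^{\pi_t}(x_t))\le\beta$ except with probability at most $\delta/(2(T+1))$. For exact checking this distance is zero.

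Combine these $T+1$ events with Proposition 5.2 and apply (2) twice. With probability at least $1-\delta$, for all $t$,

$$|R^{\pi_t}(x_t)-\widetilde R_t|\le|R^{\pi_t}(x_t)-\widehat R^{\pi_t}(x_t)|+|\widehat R^{\pi_t}(x_t)-\widetilde R_t|\le\alpha+\beta\le\epsilon.$$

This is (i). A candidate that passes the test thus has risk at most $(p-\epsilon)+\epsilon=p$. At a recoverable state the backup policy has risk at most $p$ by Assumption 6.4. This is (ii).

Finally, the stated $N$ gives $\alpha\le\epsilon/8$. Since $4(T+1)/\delta\le(4T/\delta)^{3/2}$, the stated $m$ gives $\beta\le\sqrt3\,\epsilon/2<7\epsilon/8$. $\square$

### A.4 Proof of Proposition 6.6

**The instance.** The states are $u_0,\dots,u_H$, $y_1,\dots,y_H$ and $b$, with initial state $u_0$. The property is that $b$ is never visited. There are two actions, *go* and *back*.

- Both actions move $u_i$ to $u_{i+1}$ for $i<H$, and $b$ to $u_0$.
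- *Back* moves $u_H$ and every $y_i$ to $u_H$.
- *Go* moves $u_H$ to $b$ with probability $r$, and otherwise to $y_1$. It moves $y_i$ to $y_{i+1}$ for $i<H$, and $y_H$ to $b$.

The task policy always plays *go*, and the backup policy always plays *back*. Every state is reachable within $2H$ steps, so earlier exploration can supply any number of visits.

**The assumptions.** The backup policy never enters $b$. So, for every horizon, the least probability of acceptance is $0$ at non-accepting states and $1$ at accepting states. The irrecoverable states are therefore exactly the accepting ones, none of which succeeds a non-critical state, and $H^*=1$ is valid. The initial state is non-critical because $b$ cannot be reached before time $H+1$. Both assumptions hold.

**The run.** Before a violation, the task policy has risk exactly $r$ at $u_H$, since the route through the $y_i$ takes $H+1$ steps to reach $b$. On the event of Theorem 6.5, its estimate there is at most $r+\epsilon<p-\epsilon$, so the shield plays *go*. From $y_1$ the task policy reaches $b$ in $H$ deterministic steps, which the model reproduces exactly. Its estimate there is $1$, so the shield plays *back*.

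On that event, the system therefore plays *go* at $u_H$ at times $H,H+2,\dots$ until it violates the property. Of these times, $\lceil H/2\rceil$ are less than $2H$. Draw the outcomes of these trials in advance. At least one is $b$ with probability $1-(1-r)^{\lceil H/2\rceil}$. Subtracting the failure probability $\delta$ gives the claim. $\square$

### A.5 Proof of Corollary 6.7

Let $G_k$ be the event $R^{\sigma_k}(x_k)\le p$, which is determined before step $k$ is played. That step is the first step of $\sigma_k$, so $\mathbb P[G_k,\ \tau=k+1]\le p$.

If $\tau=k+1$, then $x_k$ is non-accepting and hence recoverable. So $G_k$ holds, provided the event of Theorem 6.5 does. Summing over $k=t,\dots,t+H-1$ and adding $\delta$ gives the claim. $\square$
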